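\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\geq{\geqslant}
\def\leq{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_+^{d-1}}
\newcommand{\B}{\mathcal{B}_{\gamma}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A short proof of limit theorems for positive random matrices]
{A short proof of the Berry-Esseen bounds and Cram\'er expansions
for products of positive random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
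Let $G_n$ be a product of $n$ independent and identically distributed
allowable non-negative matrices. Assume an exponential moment, a non-zero
asymptotic variance, and that some product is strictly positive with positive
probability. We give a short proof of the Berry-Esseen bounds and
Cram\'er type moderate deviation expansions of Xiao, Grama and Liu for the
norm, the spectral radius and the entries of $G_n$, with H\"older target
functions. The norm and the spectral radius need no further hypothesis.
For the entries we assume that the matrices are strictly positive and that
the ratios of entries within a column have a small moment.
All the estimates come from one upper bound for a Laplace transform.
\end{abstract}

\subjclass[2020]{Primary 60F05, 60F10, 60B20; Secondary 60J05}
\keywords{Berry-Esseen bound; Cram\'er series; Positive random matrices;
Matrix norm; Entries; Spectral radius}

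\maketitle

\section{Introduction}

Let $d \geq 2$, let $g_1, g_2, \ldots$ be independent non-negative
$d \times d$ random matrices with a common law $\mu$, and put
$G_n = g_n \cdots g_1$. Furstenberg and Kesten \cite{FK60} showed that, if
$\E \log^+ \|g_1\| < \infty$, then $\frac1n \log \|G_n\|$ tends almost surely
to a constant $\lambda$, the upper Lyapunov exponent. For matrices with
comparable entries they also obtained Gaussian fluctuations, and Hennion
\cite{Hen97} extended this central limit theorem to allowable matrices under
a positivity condition and a second moment.

Xiao, Grama and Liu \cite{XGL20} estimated the error in this approximation.
Under an exponential moment, allowability, positivity and non-vanishing of the
asymptotic variance $\sigma^2$, they proved that
\begin{align}\label{Intro-BE}
\sup_{y \in \R} \left| \PP \left( \frac{\log \|G_n\| - n\lambda}{\sigma \sqrt n}
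 \leq y \right) - \Phi(y) \right| \leq \frac{C}{\sqrt n},
\end{align}
and that, for $0 \leq y = o(\sqrt n)$,
\begin{align}\label{Intro-Cramer}
\frac{\PP \big( \log \|G_n\| - n\lambda \geq \sigma \sqrt n \, y \big)}{1 - \Phi(y)}
= e^{\frac{y^3}{\sqrt n} \zeta(\frac{y}{\sqrt n})}
\left[ 1 + O \Big( \frac{1+y}{\sqrt n} \Big) \right].
\end{align}
Here $\Phi$ is the standard normal distribution function and $\zeta$ is the
Cram\'er series. Their theorems include the lower tail and a target function of
the direction $X_n^x = G_n x / |G_n x|$. They also cover the entries and the
spectral radius $\rho(G_n)$ when the ratios of entries within each column of
$g_1$ are bounded.

The proofs in \cite{XGL20} reduce these statements to the corresponding ones
for $\log |G_n x|$, which are the main theorems of \cite{XGL19}. Most of the
work is done there. It uses a smoothing inequality on complex contours, a
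saddle point analysis, a change of measure on the space of trajectories, and
the spectral theory of the operators attached to the new measure.

Several later papers weaken the moment assumption. Berry-Esseen bounds under
a third moment are given in \cite{XGL22} for the entries, with an additional
hypothesis on $\mu$. Cuny, Dedecker and Merlev\`ede \cite{CDM23} obtain them
for the vector and matrix norms, and with a loss for the entries and the
spectral radius. Jirak \cite{Jir26} proves Cram\'er type theorems under weak
dependence, in ranges of $y$ smaller than that of \eqref{Intro-Cramer}.
In another direction, Wei, Xiao and Li \cite{WXL27} derive non-uniform bounds,
using the contour inequality and the change of measure of \cite{XGL19}.
For target functions in the case of invertible matrices, see also Dinh,
Kaufmann and Wu \cite{DKW21}.

Our purpose is to prove the Berry-Esseen bounds and the Cram\'er expansions of
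\cite{XGL20} directly, without using any such result for $\log |G_n x|$.
The outside tools are two textbook facts: Esseen's inequality, and the
perturbation theorem for a simple eigenvalue, which already enters the
definition of $\zeta$. The argument has three parts.

First, let $Z_n = \log |G_n v| + D(g_n)$, where $D(g_1)$ has an exponential
moment. We show that, for complex $z$ near $0$,
\begin{align}\label{Intro-Key}
\big| \E \big[ \varphi(X_n^x) e^{z Z_n} \big] \big|
\leq C \|\varphi\|_\gamma \, |\kappa(z)|^n ,
\end{align}
where $\kappa(z)$ is the dominant eigenvalue of the transfer operator.

Second, we divide the whole transform in \eqref{Intro-Key} by $\kappa(z)^n$.
The quotient is a bounded holomorphic function, so it is Lipschitz near $0$,
uniformly in $n$. This is all that Esseen's inequality requires, even after
exponential tilting. In \cite{XGL19} the transform is split into a leading
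term and a remainder. The remainder makes Esseen's integral diverge at the
origin, and the contours are introduced to avoid this. Here there is no
remainder. Moreover, we only tilt a measure on $\R$, so no second Markov chain
has to be constructed and studied.

Third, the norm and the entries lie between two variables of the form $Z_n$,
and the spectral radius lies between $\min_j |G_n e_j|$ and $\|G_n\|$, where
$(e_j)$ is the canonical basis. Monotonicity and a union bound finish the proof.

The conclusions are somewhat stronger than those of \cite{XGL20}. They are
uniform over all starting points $x$, and the spectral radius needs no
condition on the columns. Under harmonic moments of the entries, the rate
$\frac{\log n}{\sqrt n}$ of \cite[Theorem 2.3]{XGL20}, obtained there from
precise large deviations, becomes $\frac{1}{\sqrt n}$. The first and the last
of these improvements were asked for in \cite{XGL20}.

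Much of what we use is classical. The operator method is that of Nagaev
\cite{Nag57} and Le Page \cite{LeP82}, and the contraction estimates come from
\cite{Hen97, CDM23}. Lemmas \ref{Lem-Tilt} and \ref{Lem-Untilt} are a version
of Cram\'er's method \cite{Cra38} in the analytic form developed by Kubilius
and Hwang, see \cite{Hwa96, FMN16}; we prove them in full. Comparing a weighted
law with a Gaussian measure of exactly the same mass is also done in
\cite{WXL27}. The contribution of this note is the reduction of all the
estimates to \eqref{Intro-Key}, with $x$, $v$ and $D$ free, through the
comparison in Lemma \ref{Lem-Compare}.

\section{Main results}

\subsection{Notation and conditions}

Let $|\cdot|$ be the Euclidean norm and
$\Sp = \{x \in \R^d : x \geq 0, \ |x| = 1\}$. A non-negative matrix
$g = (g^{i,j})$ is \emph{allowable} if it has no zero row and no zero column,
and \emph{strictly positive} if it has no zero entry. For allowable $g$ and
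$x \in \Sp$, write $g \cdot x = gx / |gx|$ and
\begin{align*}
\|g\| = \sup_{x \in \Sp} |gx|, \qquad
N(g) = \sup_{x \in \Sp} \max \big\{ |gx|, |gx|^{-1} \big\}.
\end{align*}
Since $g$ is non-negative, $\|g\|$ is its usual operator norm. The Hilbert
cross-ratio metric on $\Sp$, which takes values in $[0,1]$, is
\begin{align*}
\dd(x,v) = \frac{1 - m(x,v) m(v,x)}{1 + m(x,v) m(v,x)}, \qquad
m(x,v) = \min_{j : \, v_j > 0} \frac{x_j}{v_j}.
\end{align*}
Fix any $\gamma \in (0,1]$. Let $\B$ be the Banach algebra of complex Borel
functions $\varphi$ on $\Sp$ such that
\begin{align*}
\|\varphi\|_\gamma := \sup_x |\varphi(x)|
 + \sup_{x \neq v} \frac{|\varphi(x) - \varphi(v)|}{\dd(x,v)^\gamma} < \infty .
\end{align*}
Nothing below changes if these functions are also required to be continuous
for the Euclidean topology. Our standing conditions are the following.

\medskip
\noindent\textbf{H1.} \emph{$\E [N(g_1)^\eta] < \infty$ for some $\eta > 0$.}

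\smallskip
\noindent\textbf{H2.} \emph{The matrix $g_1$ is almost surely allowable, and
for some $n_0 \geq 1$ the product $G_{n_0}$ is strictly positive with positive
probability.}
\medskip

The process $X_n^x = G_n \cdot x$ is a Feller chain on $\Sp$, which is compact
in the Euclidean topology. It therefore has a stationary probability measure
$\nu$, which is known to be unique \cite[Proposition 3.1]{CDM23}.
We shall check in Proposition \ref{Prop-Laplace} that
\begin{align}\label{Def-sigma}
\sigma^2 = \lim_{n \to \infty} \frac1n \E \big[ (\log |G_n v| - n \lambda)^2 \big]
\end{align}
exists and does not depend on $v \in \Sp$.

\medskip
\noindent\textbf{H3.} \emph{$\sigma^2 > 0$.}
\medskip

The last condition is used only for the entries.

\medskip
\noindent\textbf{H4.} \emph{The matrix $g_1$ is almost surely strictly
positive, and $\E [R(g_1)^\delta] < \infty$ for some $\delta > 0$, where
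$R(g) = \max_{i,j,k} g^{i,j} / g^{k,j}$.}
\medskip

Let us compare these with conditions A1--A6 of \cite{XGL20}. Conditions A1 and
A5 are H1 and H3. Condition A2 says that the closed semigroup generated by
$\supp \mu$ consists of allowable matrices and contains a strictly positive
one. It implies H2, because strict positivity is an open property.
Condition A3 says that $R$ is bounded on $\supp \mu$, so it implies H4 and
hence H2. Condition A4 says that each entry of $g_1$ has a negative moment.
With H1 it also implies H4, by the bound
$R(g) \leq \|g\| \max_{j,k} (g^{k,j})^{-1}$ and the Cauchy-Schwarz inequality.
Finally, the non-arithmeticity condition A6 is a known sufficient condition for
H3, as recalled in \cite[Section 2.1]{XGL20}.

\subsection{Berry-Esseen bounds}

Throughout, $Y_n$ stands for any one of
\begin{align}\label{List}
\log \|G_n\|, \qquad \log |G_n v|, \qquad \log \rho(G_n), \qquad
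\log \langle f, G_n v \rangle,
\end{align}
where $f, v \in \Sp$. The entry $G_n^{i,j}$ corresponds to $f = e_i$ and $v = e_j$.

\begin{theorem}\label{Thm-BE}
Assume {\rm H1}, {\rm H2} and {\rm H3}. If
$Y_n = \log \langle f, G_n v \rangle$, assume {\rm H4} as well. There is $C > 0$
such that, for all $n \geq 1$, $y \in \R$, $x, f, v \in \Sp$ and $\varphi \in \B$,
\begin{align*}
\Big| \E \Big[ \varphi(X_n^x) \one_{\{ Y_n - n\lambda \leq \sigma \sqrt n \, y \}} \Big]
 - \nu(\varphi) \Phi(y) \Big| \leq \frac{C}{\sqrt n} \|\varphi\|_\gamma .
\end{align*}
\end{theorem}

This contains Theorems 2.1, 2.2 and 2.3 of \cite{XGL20}.

\subsection{Moderate deviation expansions}

For small complex $z$, the transfer operator
\begin{align*}
P_z \varphi(v) = \E \big[ |g_1 v|^z \varphi(g_1 \cdot v) \big]
\end{align*}
has a dominant eigenvalue $\kappa(z)$ on $\B$, with $\kappa(0) = 1$.
The function $\Lambda = \log \kappa$ is holomorphic near $0$ and real on the
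real axis, with $\Lambda'(0) = \lambda$ and $\Lambda''(0) = \sigma^2$; all this
is shown in Section \ref{Sec-Laplace}. Under H3, the function
\begin{align}\label{Def-K}
K(z) = \Lambda(z/\sigma) - \lambda z / \sigma
\end{align}
thus satisfies $K(0) = K'(0) = 0$ and $K''(0) = 1$. Let $s(t) = t + O(t^2)$ be
the local inverse of $K'$. The Cram\'er series is the analytic function $\zeta$
defined near $0$ by
\begin{align}\label{Def-zeta}
K(s(t)) - t s(t) = - \frac{t^2}{2} + t^3 \zeta(t).
\end{align}
With $\gamma_k = \Lambda^{(k)}(0)$, it begins
$\zeta(t) = \frac{\gamma_3}{6 \gamma_2^{3/2}}
+ \frac{\gamma_4 \gamma_2 - 3 \gamma_3^2}{24 \gamma_2^3} t + \cdots$.

\begin{theorem}\label{Thm-Cramer}
Assume {\rm H1}, {\rm H2} and {\rm H3}. If
$Y_n = \log \langle f, G_n v \rangle$, assume {\rm H4} as well. There are
$c, C > 0$ such that, for all $n \geq 1$, $0 \leq y \leq c \sqrt n$,
$x, f, v \in \Sp$, $\varphi \in \B$ and either choice of sign,
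\begin{align*}
\left| \frac{ \E \big[ \varphi(X_n^x)
 \one_{\{ \pm (Y_n - n\lambda) \geq \sigma \sqrt n \, y \}} \big] }
{ (1 - \Phi(y)) \exp \big( \pm \frac{y^3}{\sqrt n} \zeta( \pm \frac{y}{\sqrt n} ) \big) }
 - \nu(\varphi) \right| \leq C \, \frac{1+y}{\sqrt n} \, \|\varphi\|_\gamma .
\end{align*}
\end{theorem}

This contains Theorems 2.4 and 2.6 of \cite{XGL20}. In both of our theorems,
$\|\cdot\|$ may be any norm on the space of matrices.

\section{Proof of the Berry-Esseen bounds}

The constants $c, C > 0$ may change from line to line. They never depend on
$n$, $y$, $x$, $f$, $v$ or $\varphi$.

\subsection{A bound for the Laplace transform}\label{Sec-Laplace}

In this subsection we assume H1 and H2. The first lemma is known, see
\cite[Lemmas 10.6 and 10.7]{Hen97} and \cite[Lemma 2.2]{CDM23}. We include its
proof.

\begin{lemma}\label{Lem-Contract}
Let $g$ be allowable.
\begin{enumerate}
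\item We have $\dd(g \cdot x, g \cdot v) \leq \tau(g) \, \dd(x,v)$ for all
$x, v \in \Sp$, where $\tau(g) \leq 1$, and $\tau(g) < 1$ if $g$ is strictly
positive.
\item The function $\ell_g(x) = \log |gx|$ satisfies
$\|\ell_g\|_\gamma \leq 2 + 5 \log N(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $[x,v]^\pm_{jl} = x_j v_l \pm x_l v_j$. The product
$q = m(x,v) m(v,x)$ is the minimum of $x_j v_l / (x_l v_j)$ over the pairs with
$x_l v_j > 0$. Hence $\dd(x,v)$ is the least $a \geq 0$ such that
$|[x,v]^-_{jl}| \leq a \, [x,v]^+_{jl}$ for all $j, l$. Now
\begin{align*}
[gx, gv]^\pm_{ik} = \frac12 \sum_{j,l}
 \big( g^{i,j} g^{k,l} \pm g^{i,l} g^{k,j} \big) [x,v]^\pm_{jl}.
\end{align*}
So, with the convention $0/0 = 0$, we can take
\begin{align*}
\tau(g) = \max_{i,j,k,l}
\frac{|g^{i,j} g^{k,l} - g^{i,l} g^{k,j}|}{g^{i,j} g^{k,l} + g^{i,l} g^{k,j}}.
\end{align*}

(2) Clearly $|\ell_g| \leq \log N(g)$. Suppose that
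$a = \ell_g(v) - \ell_g(x) \geq 0$. Since $m(v,x) \leq 1$, we have $q v \leq x$.
Thus $q \leq e^{-a}$, and
\begin{align*}
a \leq (1+a)(1 - e^{-a}) \leq (1+a)(1-q)
 \leq 2 \big( 1 + 2 \log N(g) \big) \dd(x,v).
\end{align*}
It remains to note that $\dd \leq \dd^\gamma$.
\end{proof}

By H2, $\E [\tau(G_{n_0})^\gamma] < 1$. Cutting $G_n$ into independent blocks
of length $n_0$, we find $\theta \in (0,1)$ such that
\begin{align}\label{Coupling}
\E \big[ \dd(X_n^x, X_n^v)^\gamma \big] \leq C \theta^n \dd(x,v)^\gamma .
\end{align}
Hence $|P_0^n \varphi(x) - P_0^n \varphi(v)|
\leq C \theta^n \|\varphi\|_\gamma \dd(x,v)^\gamma$. This inequality and its
integral against $\nu(dv)$ give
\begin{align}\label{Gap}
\| P_0^n \varphi - \nu(\varphi) \|_\gamma \leq C \theta^n \|\varphi\|_\gamma .
\end{align}

We use the perturbation theorem in the following form
(\cite[Chapter VII, \S 1.3]{Kat76}, \cite[Chapter III]{HH01}).
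\emph{Let $z \mapsto P_z$ be a holomorphic family of bounded operators on a
complex Banach space. Suppose that $\|P_0^n - \Pi\| \leq C \theta^n$ for a rank
one projection $\Pi$, and let $\theta < a < 1$. Then, for $z$ near $0$, the
spectrum of $P_z$ outside the disc of radius $a$ is a single simple eigenvalue
$\kappa(z)$. It is holomorphic in $z$, $\kappa(0) = 1$, and, uniformly in $z$,}
\begin{align}\label{Perturb}
\|P_z^n\| \leq C |\kappa(z)|^n, \qquad n \geq 0.
\end{align}
(To get \eqref{Perturb}, integrate $w^n (w - P_z)^{-1}$ over the circle
$|w| = a$ and over a small circle around $1$. This gives
$P_z^n = O(a^n) + \kappa(z)^n \Pi_z$, with $\Pi_z$ bounded.)

\begin{proposition}\label{Prop-Laplace}
Let $D$ be a real Borel function such that $\E e^{\delta |D(g_1)|} < \infty$
for some $\delta > 0$, and put
\begin{align}\label{Def-Z}
Z_n = \log |G_n v| + D(g_n).
\end{align}
There are $r, C > 0$ such that, for all $|z| \leq r$, $n \geq 1$,
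$x, v \in \Sp$ and $\varphi \in \B$, the variable $e^{z Z_n}$ is integrable and
\begin{align}\label{Key}
\big| \E \big[ \varphi(X_n^x) e^{z Z_n} \big] \big|
\leq C \|\varphi\|_\gamma \, |\kappa(z)|^n .
\end{align}
Moreover, $\kappa$ is real on the real axis, $\Lambda'(0) = \lambda$, and the
limit \eqref{Def-sigma} equals $\Lambda''(0)$.
\end{proposition}

\begin{proof}
Define
\begin{align*}
Q_z \varphi(v) = \E \big[ e^{z (\ell_{g_1}(v) + D(g_1))} \varphi(g_1 \cdot v) \big],
\qquad W = 2 + 5 \log N(g_1) + |D(g_1)|.
\end{align*}
Expand the exponential. By Lemma \ref{Lem-Contract} and the algebra property
of $\B$, the coefficient of $z^k$ in $Q_z$ has operator norm at most
$\E [W^k] / k!$. As $W$ has an exponential moment, $z \mapsto Q_z$ is
holomorphic near $0$. So is $z \mapsto P_z$, which is the case $D = 0$.
By \eqref{Gap}, the perturbation theorem applies to $P_z$. For real $z$ the
spectrum of $P_z$ is invariant under conjugation, so $\kappa(z)$ is real.

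If $x = v$, the expectation in \eqref{Key} equals $P_z^{n-1} Q_z \varphi(v)$,
and \eqref{Key} follows from \eqref{Perturb}. Integrability is the case of real
$z$ and $\varphi = 1$. For general $x$, the Cauchy-Schwarz inequality,
\eqref{Coupling} and the case just treated give
\begin{align*}
\E \big| \big( \varphi(X_n^x) - \varphi(X_n^v) \big) e^{z Z_n} \big|
\leq C \|\varphi\|_\gamma \big( \theta \, \kappa(2 \re z) \big)^{n/2}.
\end{align*}
Near $z = 0$ we have $\theta \, \kappa(2 \re z) \leq |\kappa(z)|^2$, and
\eqref{Key} follows.

Finally, take $D = 0$. The functions $h_n(z) = \kappa(z)^{-n} \E e^{z Z_n}$ are
uniformly bounded, so $h_n''(0) = O(1)$ by Cauchy's estimate. Differentiating
$h_n(z) e^{n (\Lambda(z) - z \Lambda'(0))}$ twice at $0$, we get
\begin{align*}
\E \big[ (\log |G_n v| - n \Lambda'(0))^2 \big] = n \Lambda''(0) + O(1).
\end{align*}
Let $v_0 = d^{-1/2} (1, \ldots, 1)$. Every $x \in \Sp$ satisfies
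$x \leq \sqrt d \, v_0$, so
\begin{align}\label{Norm-v0}
|g v_0| \leq \|g\| \leq \sqrt d \, |g v_0|
\end{align}
for non-negative $g$. Therefore $\frac1n \log \|G_n\| \to \Lambda'(0)$ in $L^2$.
This gives $\Lambda'(0) = \lambda$, and then $\Lambda''(0) = \sigma^2$.
\end{proof}

\subsection{Normal approximation on the line}\label{Sec-Line}

This subsection involves no matrices. Let $K$ be any function which is
holomorphic near the disc $|z| \leq r$, real on the real axis, and satisfies
$K(0) = K'(0) = 0$ and $K''(0) = 1$. Let $n \geq 1$, and let $\alpha$ be a
positive measure on $\R$ such that $\int e^{r |\xi|} \alpha(d\xi) < \infty$ and
\begin{align}\label{Hyp}
h(z) := e^{-n K(z)} \int_{\R} e^{z \xi} \alpha(d\xi)
\quad \mbox{satisfies} \quad |h(z)| \leq 1 \quad \mbox{for } |z| \leq r .
\end{align}
Fix $\varepsilon \in (0, r/4]$ such that $|K''(z) - 1| \leq 1/2$ for
$|z| \leq 2 \varepsilon$. By Cauchy's estimate,
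\begin{align}\label{Lip}
|h'(z)| \leq 2/r \quad \mbox{for } |z| \leq 2 \varepsilon .
\end{align}
For $s \in [0, \varepsilon]$, put $b_s = \sqrt{K''(s)}$, and let $\alpha_s$ be
the image of $e^{s \xi - n K(s)} \alpha(d\xi)$ under
$\xi \mapsto (\xi - n K'(s)) / \sqrt n$. Its total mass is $h(s)$.
Theorem \ref{Thm-BE} only needs $s = 0$; the other values of $s$ serve in
Section \ref{Sec-Cramer}.

Recall Esseen's inequality \cite[Chapter V, Theorem 2]{Pet75}.
\emph{Let $F_1, F_2$ be the distribution functions of two finite positive
measures of equal mass, with Fourier transforms $\psi_1, \psi_2$, and let $F_2$
be differentiable. Then, for all $T > 0$ and with an absolute constant $C$,}
\begin{align*}
\sup |F_1 - F_2| \leq C \int_{-T}^{T}
 \frac{|\psi_1(\omega) - \psi_2(\omega)|}{|\omega|} d\omega
 + \frac{C}{T} \sup F_2' .
\end{align*}

\begin{lemma}\label{Lem-Tilt}
Under \eqref{Hyp}, for all $s \in [0, \varepsilon]$ and $u \in \R$,
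\begin{align*}
\big| \alpha_s((-\infty, u]) - h(s) \Phi(u / b_s) \big| \leq \frac{C}{\sqrt n},
\end{align*}
where $C$ depends only on $K$, $r$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Let $|\omega| \leq \varepsilon \sqrt n$ and $w = \omega / \sqrt n$. The Fourier
transform of $\alpha_s$ at $\omega$ is $h(s + iw) e^{n J}$, where
\begin{align*}
J = K(s + iw) - K(s) - iw K'(s) = - w^2 \int_0^1 (1-a) K''(s + iaw) \, da .
\end{align*}
Both $\re J$ and $- b_s^2 w^2 / 2$ are at most $- w^2 / 4$, and
$|J + b_s^2 w^2 / 2| \leq C |w|^3$. With \eqref{Lip} and $|h| \leq 1$, this
yields
\begin{align*}
\big| h(s + iw) e^{n J} - h(s) e^{- b_s^2 \omega^2 / 2} \big|
\leq \frac{C}{\sqrt n} \big( |\omega| + |\omega|^3 \big) e^{- \omega^2 / 4}.
\end{align*}
Apply Esseen's inequality with $T = \varepsilon \sqrt n$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm-BE}}

Put $D_0(g) = \log (\sqrt d \, R(g))$ if H4 is assumed, and
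$D_0(g) = \log \sqrt d$ otherwise. The next lemma transfers an estimate from
the variables \eqref{Def-Z} to the variables \eqref{List}.

\begin{lemma}\label{Lem-Compare}
Fix $n \geq 1$, $x \in \Sp$, a non-negative $\varphi \in \B$ and a half-line
$I \subset \R$. For a real random variable $Y$, write
$F(Y) = \E [\varphi(X_n^x) \one_I(Y)]$. Let $p$ and $\Delta$ be numbers such that
\begin{align*}
|F(Z_n) - p| \leq \Delta \quad
\mbox{for all } v \in \Sp \mbox{ and } D \in \{ -D_0, 0, D_0 \}.
\end{align*}
Then $|F(Y_n) - p| \leq (2d+1) \Delta$ for the first three variables in
\eqref{List}, and under {\rm H4} also for the fourth.
\end{lemma}

\begin{proof}
The vector norm is the case $D = 0$. Next, suppose that
$\big| Y - \log |G_n v| \big| \leq D_0(g_n)$ for some $v \in \Sp$. Since
$\one_I$ is monotone, $F(Y)$ lies between the two numbers
$F(\log |G_n v| \pm D_0(g_n))$, so $|F(Y) - p| \leq \Delta$.
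By \eqref{Norm-v0}, this applies to $\log \|G_n\|$. Under H4 it also applies to
$\log \langle f, G_n v \rangle$. Indeed, any two coordinates of
$G_n v = g_n (G_{n-1} v)$ have ratio at most $R(g_n)$, and $\sum_k f_k \geq 1$,
so that
\begin{align*}
|G_n v| \geq \langle f, G_n v \rangle \geq \min_k (G_n v)_k
\geq \frac{|G_n v|}{\sqrt d \, R(g_n)}.
\end{align*}

It remains to treat the spectral radius. For non-negative $g$,
\begin{align}\label{Radius}
\min_j |g e_j| \leq \rho(g) \leq \|g\|.
\end{align}
To see the first inequality, call the minimum $a$. All column sums of $g$ are
at least $a$, so those of $g^k$ are at least $a^k$, and Gelfand's formula gives
$\rho(g) \geq a$. By \eqref{Radius} and the monotonicity of $\one_I$,
\begin{align*}
\big| \one_I(\log \|g\|) - \one_I(\log \rho(g)) \big|
\leq \sum_{j=1}^d \big| \one_I(\log \|g\|) - \one_I(\log |g e_j|) \big|.
\end{align*}
All these differences are non-negative if $\one_I$ is non-decreasing, and
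non-positive otherwise. Hence, when we take $g = G_n$, multiply by
$\varphi(X_n^x)$ and integrate, the absolute values can be moved outside the
expectations:
\begin{align*}
\big| F(\log \|G_n\|) - F(\log \rho(G_n)) \big|
\leq \sum_{j=1}^d \big| F(\log \|G_n\|) - F(\log |G_n e_j|) \big|.
\end{align*}
Each term on the right is at most $2 \Delta$, which proves the lemma.
\end{proof}

For another matrix norm, it suffices to add a constant to $D_0$.

\begin{proof}[Proof of Theorem \ref{Thm-BE}]
By taking real and imaginary parts, and writing a real $\varphi$ as
$(\varphi + \sup|\varphi|) - \sup|\varphi|$, we may assume that
$\varphi \geq 0$. By homogeneity, we may also assume that
$\|\varphi\|_\gamma = 1/C_1$, where $C_1$ is a constant for which \eqref{Key}
holds with each $D \in \{-D_0, 0, D_0\}$. For such $D$ and any $v \in \Sp$, define
\begin{align}\label{Def-alpha}
\alpha(B) = \E \Big[ \varphi(X_n^x) \,
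 \one_B \Big( \frac{Z_n - n \lambda}{\sigma} \Big) \Big],
\qquad B \subset \R \mbox{ Borel}.
\end{align}
Proposition \ref{Prop-Laplace} says that $\alpha$ satisfies \eqref{Hyp}, with
$K$ given by \eqref{Def-K} and a fixed radius. By \eqref{Gap},
\begin{align}\label{Mass}
|\alpha(\R) - \nu(\varphi)| \leq C \theta^n \leq \frac{C}{\sqrt n}.
\end{align}
Lemma \ref{Lem-Tilt} with $s = 0$ now gives
$|\alpha((-\infty, y \sqrt n]) - \nu(\varphi) \Phi(y)| \leq C / \sqrt n$.
We conclude by Lemma \ref{Lem-Compare}, with
$I = (-\infty, n \lambda + \sigma \sqrt n \, y]$ and $p = \nu(\varphi) \Phi(y)$.
\end{proof}

\section{Proof of the moderate deviation expansions}\label{Sec-Cramer}

We return to the setting of Section \ref{Sec-Line} and undo the tilting.
Let $\zeta$ be associated with $K$ by \eqref{Def-zeta}, and put
\begin{align*}
T_n(y) = (1 - \Phi(y))
 \exp \Big( \frac{y^3}{\sqrt n} \zeta \Big( \frac{y}{\sqrt n} \Big) \Big).
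\end{align*}

\begin{lemma}\label{Lem-Untilt}
There are $c, C > 0$, depending only on $K$, $r$ and $\varepsilon$, such that
under \eqref{Hyp}, for $0 \leq y \leq c \sqrt n$,
\begin{align*}
\left| \frac{\alpha([y \sqrt n, \infty))}{T_n(y)} - \alpha(\R) \right|
\leq C \, \frac{1+y}{\sqrt n}.
\end{align*}
\end{lemma}

\begin{proof}
Let $t = y / \sqrt n$ and $s = s(t)$, so that $K'(s) = t$. If $c$ is small
enough, then $0 \leq s \leq 2t \leq \varepsilon$. For $a \geq 0$, put
\begin{align*}
M(a) = \int_0^\infty e^{-au} \, d\Phi(u) = e^{a^2/2} (1 - \Phi(a)).
\end{align*}
By \eqref{Def-zeta}, $T_n(y) = e^{n (K(s) - st)} M(y)$. The definition of
$\alpha_s$ therefore gives
\begin{align}\label{Untilt}
\frac{\alpha([y \sqrt n, \infty))}{T_n(y)}
= \frac{1}{M(y)} \int_{\R} \one_{\{u \geq 0\}} e^{- s \sqrt n \, u} \, \alpha_s(du).
\end{align}
The integrand takes values in $[0,1]$ and its superlevel sets are intervals.
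Applying Lemma \ref{Lem-Tilt} to each of these intervals and integrating over
the level, we find that the integral in \eqref{Untilt} equals
\begin{align*}
h(s) M(s b_s \sqrt n) + O(n^{-1/2}).
\end{align*}

We can replace $s b_s \sqrt n$ here by $y = K'(s) \sqrt n$. For $s = 0$ the two
are equal. For $s > 0$, both $s b_s$ and $K'(s)$ are $s + O(s^2)$ and at least
$s/2$. Since $|M'(a)| \leq \int_0^\infty u e^{-au} du = a^{-2}$, it follows that
\begin{align*}
\big| M(s b_s \sqrt n) - M(y) \big|
\leq \frac{1}{\sqrt n} \left| \frac{1}{s b_s} - \frac{1}{K'(s)} \right|
\leq \frac{C}{\sqrt n}.
\end{align*}
Restricting the integral defining $M(y)$ to $u \leq 1/(1+y)$ shows that
$1 / M(y) \leq C (1+y)$. So \eqref{Untilt} equals $h(s) + O((1+y)/\sqrt n)$.
Finally, $h(0) = \alpha(\R)$, and $|h(s) - h(0)| \leq C y / \sqrt n$ by
\eqref{Lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-Cramer}]
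Normalize $\varphi \geq 0$ as in the proof of Theorem \ref{Thm-BE}, and let
$\alpha$ be the measure \eqref{Def-alpha}. By Lemma \ref{Lem-Untilt} and
\eqref{Mass}, the hypothesis of Lemma \ref{Lem-Compare} holds with
\begin{align*}
I = [n \lambda + \sigma \sqrt n \, y, \infty), \qquad
p = \nu(\varphi) T_n(y), \qquad
\Delta = C \, \frac{1+y}{\sqrt n} \, T_n(y).
\end{align*}
Its conclusion is the expansion for the upper tail.

The image of $\alpha$ under $\xi \mapsto -\xi$ satisfies \eqref{Hyp} with
$K(-z)$ in place of $K(z)$. By \eqref{Def-zeta}, the corresponding Cram\'er
series is $-\zeta(-t)$. The same argument, with
$I = (-\infty, n \lambda - \sigma \sqrt n \, y]$, gives the expansion for the
lower tail.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cra38} Cram\'er H.:
Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es.
\emph{Actualit\'es Sci. Indust.} 736, 5--23, 1938.

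\bibitem{CDM23} Cuny C., Dedecker J., Merlev\`ede F.:
Limit theorems for iid products of positive matrices.
arXiv:2301.02100, version of January 2023.

\bibitem{DKW21} Dinh T.-C., Kaufmann L., Wu H.:
Berry-Esseen bounds with targets and local limit theorems for products of
random matrices. arXiv:2111.14109, 2021.

\bibitem{FMN16} F\'eray V., M\'eliot P.-L., Nikeghbali A.:
\emph{Mod-$\phi$ convergence: normality zones and precise deviations.}
Springer, 2016.

\bibitem{FK60} Furstenberg H., Kesten H.:
Products of random matrices.
\emph{Ann. Math. Statist.} 31, 457--469, 1960.

\bibitem{Hen97} Hennion H.:
Limit theorems for products of positive random matrices.
\emph{Ann. Probab.} 25, 1545--1587, 1997.

\bibitem{HH01} Hennion H., Herv\'e L.:
\emph{Limit theorems for Markov chains and stochastic properties of dynamical
systems by quasi-compactness.} Lecture Notes in Math. 1766, Springer, 2001.

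\bibitem{Hwa96} Hwang H.-K.:
Large deviations for combinatorial distributions. I. Central limit theorems.
\emph{Ann. Appl. Probab.} 6, 297--319, 1996.

\bibitem{Jir26} Jirak M.:
Optimal Cram\'er-type moderate deviation principles, optimal transport and weak
dependence. arXiv:2612.02925, 2026.

\bibitem{Kat76} Kato T.:
\emph{Perturbation theory for linear operators.} Second edition, Springer, 1976.

\bibitem{LeP82} Le Page \'E.:
Th\'eor\`emes limites pour les produits de matrices al\'eatoires.
In \emph{Probability measures on groups}, Lecture Notes in Math. 928,
258--303, Springer, 1982.

\bibitem{Nag57} Nagaev S. V.:
Some limit theorems for stationary Markov chains.
\emph{Theory Probab. Appl.} 2, 378--406, 1957.

\bibitem{Pet75} Petrov V. V.:
\emph{Sums of independent random variables.} Springer, 1975.

\bibitem{WXL27} Wei Y., Xiao S., Li Y.:
Nonuniform Berry-Esseen bounds for products of positive random matrices and
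multi-type branching processes in a random environment. arXiv:2612.41977.

\bibitem{XGL19} Xiao H., Grama I., Liu Q.:
Berry-Esseen bound and precise moderate deviations for products of random
matrices. arXiv:1907.02438, 2019;
\emph{J. Eur. Math. Soc.} 24, 2691--2750, 2022.

\bibitem{XGL20} Xiao H., Grama I., Liu Q.:
Berry-Esseen bounds and moderate deviations for the norm, entries and spectral
radius of products of positive random matrices. arXiv:2010.00557, 2020.

\bibitem{XGL22} Xiao H., Grama I., Liu Q.:
Edgeworth expansion and large deviations for the coefficients of products of
positive random matrices. arXiv:2209.03158, 2022.

\end{thebibliography}

\end{document}
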